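# Depth and brightness limits for learning bosonic unitaries beyond the Gaussian class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhuang recently proposed protocols that use coherent probes and Gaussian measurements to learn $m$-mode unitaries containing one layer, or a constant number, of non-Gaussian gates. We prove three limits on such results, at fixed accuracy and fixed energy per mode in the energy-constrained diamond norm. First, two layers are already exponentially hard. We construct two energy-limited circuits that send the vacuum to almost orthogonal states, yet need $e^{\Omega(m)}$ queries to tell apart using coherent probes of any brightness and one Gaussian measurement per output. Second, consider a constant number of gates and a polynomially bounded second moment of the output energy. Polynomially many coherent probes then suffice if and only if they may carry $\Omega(m/\log m)$ photons per mode. This contradicts the polynomial bound stated by Zhao and Zhuang at fixed probe energy, and gives its replacement. Third, against unrestricted quantum protocols, $t$ energy-limited single-mode gates in seven layers force $(m/t)^{\Omega(t)}$ queries, for $7\le t\le cm$ with $c$ a small constant.

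---

Bosonic Gaussian unitaries can be learned with polynomially many queries. Fanizza et al., who proved this, asked how the cost grows when non-Gaussian gates are added [1]. Zhao and Zhuang [2] addressed two families. The $t$-doped unitaries contain $t=O(1)$ local non-Gaussian gates. The Gaussian-entanglable unitaries contain one layer of arbitrary single-mode gates. Their protocols send in coherent states, apply a Gaussian unitary to each output, and measure by heterodyne detection. Their only lower bound concerns arbitrary unitaries, which have exponentially many parameters. This leaves a question:

> Can the number of layers or gates be increased, or the probes be kept dim, when the circuit has a short description and controlled energy?

We give a negative answer in each direction. Our main example has two non-Gaussian layers and a single unknown bit, which every Gaussian measurement misses on every coherent input. We then locate the brightness threshold for $t$-doped unitaries by matching bounds. Finally, we show that $t=O(1)$ is necessary for every quantum protocol.

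The closest precedent for the first result is data hiding against Gaussian measurements [3–5]. Those constructions use mixed states. A unitary must hide its bit in pure states, and must do so for all coherent inputs at once. Exponential bounds are also known for Gaussian sensing protocols with an energy budget [6]. Our first bound needs no budget.

The other two lower bounds use the hybrid argument for quantum search [7]. Search lower bounds have been applied to learning logarithmic-depth qubit circuits [8] and to finding a marked bosonic mode [9]. Mele et al. [10] showed that states with an arbitrary non-Gaussian block are efficiently learnable only at constant block width. That result places no limit on the number of gates needed to build the block. Our upper bound uses their state-tomography scheme as a subroutine.

## I. Results

Let $\hat n$ be the total photon number of $m$ modes and let $H=\hat n+m/2$. Fix $E>1/2$ and $\epsilon\in(0,1)$, put $N=m(E-1/2)$, and take $m$ sufficiently large. A protocol *learns* a class if, for every $U$ in the class, it returns with probability at least $2/3$ a channel satisfying
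$$\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}:=\sup_{\operatorname{Tr}(H\rho)\le mE}\big\|((\mathcal U-\widetilde{\mathcal U})\otimes\mathrm{id})(\rho)\big\|_1\le\epsilon .$$

A circuit alternates Gaussian layers with layers of single-mode gates. Its *depth* is the number of the latter. It is *energy-limited* if every layer $U$, and its inverse, satisfies
$$\|HU\psi\|\le C\|H\psi\|\quad\text{for all }\psi, \tag{1}$$
with a universal constant $C$. At constant depth, the first two moments of the energy therefore grow by at most a constant factor at every stage.

We use two access models.

- A *coherent–Gaussian protocol* sends a coherent state through $U$ and makes one Gaussian measurement on the whole output. The amplitude and the measurement may depend on all earlier outcomes. Brightness and measurement squeezing are unlimited. This includes the operations listed in Ref. [2].
- An *unrestricted protocol* is any quantum algorithm with possibly controlled queries to $U$, $U^\dagger$, $U^{\mathsf T}$ and $\overline U$.

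### A. Two non-Gaussian layers

**Theorem 1 (Two layers are exponentially hard).** There are a universal $c>0$ and energy-limited circuits $U_+,U_-$ of depth two, differing only by the inversion of one gate, with the following properties.

1. $|\langle0|U_-^\dagger U_+|0\rangle|\le e^{-cm}$.
2. For every $\alpha\in\mathbb C^m$ and every Gaussian measurement, the outcome distributions on $U_+|\alpha\rangle$ and $U_-|\alpha\rangle$ are within $e^{-cm}$ in total variation.

Hence every coherent–Gaussian protocol that learns $\{U_+,U_-\}$ makes at least $e^{cm}/3$ queries.

Theorem 2 of Ref. [2] thus has no extension to a second layer in its own access model. In contrast, one vacuum probe and a non-Gaussian measurement distinguish $U_+$ from $U_-$.

The unknown bit is the relative phase between two positions of a control mode. The first layer also applies a strong periodic phase, or grating, to every other mode, and the second layer tries to remove it. Between the layers, the control displaces those modes. In one branch the gratings almost cancel, and in the other they add and produce large noise in both quadratures. Every Gaussian measurement with a pure seed resolves about half of all phase-space directions. It therefore records the branch, which destroys the interference carrying the bit.

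### B. Probe brightness for $t$-doped unitaries

Let $\mathcal D_r$ consist of the unitaries $G(W\otimes I)O$ with $G$ Gaussian, $O$ passive, and $W$ an arbitrary $r$-mode unitary. A circuit with $t$ non-Gaussian gates on $\kappa$ modes each belongs to $\mathcal D_{2\kappa t}$ (see Methods).

**Theorem 2 (Brightness threshold).** Let $1\le b\le m$.

(a) Suppose that every query of an otherwise unrestricted protocol acts on a state with $\operatorname{Tr}(\rho\,e^{\hat n/b})\le e^{2m}$. This includes all coherent states with $\|\alpha\|^2\le mb$ and all states of at most $mb$ photons. Learning circuits with one number-conserving single-mode gate between two passive layers then takes
$$M\ge\tfrac19\min\big\{e^{N/(16\epsilon^2b)},\,e^{m/2}\big\}$$
queries.

(b) Fix $r$. Consider all $U\in\mathcal D_r$ such that $\|HU|\alpha\rangle\|\le K$ whenever $\|\alpha\|^2\le mb$. A coherent–Gaussian protocol using only these probes learns this class with
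$$M\le(mK)^{C}e^{Cm/b}$$
queries, where $C$ depends only on $r,E,\epsilon$.

For $2mb\le K\le\mathrm{poly}(m)$, the class in (b) contains the circuits in (a). The optimal number of coherent queries is then $e^{\Theta(m/b)}$ for $b\le m/\log m$. It is polynomial exactly when $b=\Omega(m/\log m)$. Part (b) bounds queries only, and its classical post-processing is not claimed to be efficient.

Part (a) contradicts Theorem 1 of Ref. [2] in the form given at the end of its Supplemental Note III. That statement asserts $\mathrm{poly}(m)$ queries at fixed probe energy per mode. Our example conserves photon number, so it meets the energy hypotheses there. The proof in Ref. [2] learns the hidden block at the $O(1)$ photons that a typical probe sends into it. The norm, however, admits inputs that put all $N$ photons into that block.

The example is also Gaussian-entanglable. For that family, Ref. [2] uses probes whose energy per mode grows with $m$. Part (a) shows that such growth is unavoidable.

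### C. Unrestricted protocols

**Theorem 3 (Gate count and constant depth).** There is a universal $c>0$ such that, for $1\le k\le\min\{m/2,cN\}$, the following holds. Every unrestricted protocol needs
$$M\ge(cN/k)^{k/8}$$
queries to learn the energy-limited circuits of depth at most seven that have passive Gaussian layers and at most $4k+3$ single-mode gates. The probe energy is unlimited.

The cost is therefore superpolynomial for every number of gates $t\to\infty$, however slowly it grows. Taking $k$ to be a small multiple of $m$ gives $2^{\Omega(m)}$ at depth seven.

The proof builds a search oracle. The learner controls every input mode, so no clean ancilla is available. We instead use a commutator, in the spirit of constructions with dirty ancillas [11]. Its two factors act on regions of position space that meet only on a hidden set.

## II. Discussion

The three obstructions have different origins. Theorem 1 concerns the detector and is already visible on the vacuum input. Theorems 2(a) and 3 use the worst-case nature of the norm: the circuits differ appreciably only on low-energy inputs that are hard to find.

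Theorem 1 does not cover squeezed probes, joint measurements of several outputs, or feed-forward between partial measurements of one output. For unrestricted protocols, we do not know whether energy-limited circuits become exponentially hard at some depth below seven. The constants in our exponents are small and have not been optimized.

## Methods

Here we collect the conventions and two statements that may be useful elsewhere. The full proofs are in the Supplemental Notes.

**Preliminary.** Write $R$ for the vector of quadratures, with $[q,p]=i$, and normalize covariance matrices so that the vacuum has covariance $I$. We use standard Gaussian-state formulas [12].

A Gaussian measurement is the POVM $(2\pi)^{-m}D(y)\sigma D(y)^\dagger\,dy$, followed by any classical processing. Here $D(y)$ is a displacement and the *seed* $\sigma$ is a centered Gaussian state with covariance $\Gamma$. The outcome on $\rho$ satisfies
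$$\mathbb E\,e^{i\xi\cdot y}=\operatorname{Tr}(\rho\,e^{i\xi\cdot R})\,e^{-\xi^{\mathsf T}\Gamma\xi/4}. \tag{2}$$
We also allow limits such as homodyne detection. A mixed seed only adds classical noise to a pure one, and total variation is lower semicontinuous under weak limits. It therefore suffices to prove Theorem 1 for pure seeds.

We use the compression argument of Ref. [10]. After Gaussian conjugation, a $\kappa$-mode gate is generated by the displacements in a real subspace of dimension $2\kappa$. It therefore acts on at most $2\kappa$ modes of a passive frame. Moving all Gaussian factors to the left gives the inclusion in $\mathcal D_{2\kappa t}$ used above. It also shows that $U'^\dagger U\in\mathcal D_{3r}$ for $U,U'\in\mathcal D_r$.

For a standard Gaussian vector $g$, we use two facts [13]. The Poincaré inequality states that $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$. If $f$ is $1$-Lipschitz, each one-sided deviation of $f(g)$ from its mean by $s$ has probability at most $e^{-s^2/2}$.

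**A small-ball bound for gratings.** Put $\omega=\sqrt{2\pi}$. Then $e^{i\omega q}$ and $e^{i\omega p}$ commute, as in grid codes [14]. Define
$$\Lambda(a,\theta)=\exp\{ia[\sin(\omega q+\theta)+\sin(\omega p+\theta)]\}.$$

**Proposition 4.** There are universal constants $A>0$ and $c_0\in(0,1/2]$ with the following property. Let $\rho$ be a mixture of states $\bigotimes_{j=1}^k\Lambda(a,\theta)|\alpha_j\rangle$ with $a\ge A$. Let $L\subset\mathbb R^{2k}$ be a subspace of dimension at least $k/2$. Let $Y\in L$ be a random vector with $|\mathbb E\,e^{i\xi\cdot Y}|\le|\operatorname{Tr}(\rho\,e^{i\xi\cdot R})|$ for all $\xi\in L$. Then
$$\Pr[\,|Y-z|^2\le4k\,]\le2e^{-c_0k}\quad\text{for all }z\in L.$$

The proof, in Supplemental Note II, adapts the characteristic-function method for classical small-ball estimates [15].

**From random coherent probes to the worst case.** Let $\mu_\beta$ be the centered complex Gaussian law on $\mathbb C^m$ with independent coordinates and $\mathbb E|\alpha_j|^2=\beta$. Let $\Pi_J$ project onto at most $J$ photons.

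**Proposition 5.** Let $V\in\mathcal D_x$, $\gamma=1+1/\beta$, and $\eta=\mathbb E_{\mu_\beta}[1-|\langle\alpha|V|\alpha\rangle|^2]$. For some phase $\phi$ and every $J\ge1$,
$$\|(V-e^{i\phi})\Pi_J\|\le C\sqrt{(1+\beta)\eta}\,\Big[(1+\beta)^{x/2}\gamma^{J/2}+\sqrt\gamma\,m(J+m\beta+1)\Big],$$
where $C$ is universal.

No energy bound on $V$ is needed. The proof is in Supplemental Note III.

## References

1. M. Fanizza, V. Iyer, J. Lee, A. A. Mele and F. A. Mele, *Efficient learning of bosonic Gaussian unitaries*, arXiv:2510.05531.
2. X. Zhao and Q. Zhuang, *Efficient learning of bosonic unitaries beyond the Gaussian class*, arXiv:2607.27534.
3. K. K. Sabapathy and A. Winter, *Bosonic data hiding: power of linear vs non-linear optics*, arXiv:2102.01622.
4. L. Lami, *Quantum data hiding with continuous variable systems*, arXiv:2102.01100.
5. A. Arulandu, S. Chen, Z. Chen, J. Li and E. Ma, *Finding Gaussian structure in bosonic states*, arXiv:2610.06810.
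6. I. Kannan et al., *Exponential quantum advantage for learning signals with a single qubit*, arXiv:2608.13521.
7. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
8. H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095.
9. Y.-X. Wang et al., *Bosonic unstructured search: quantum enhancement without entanglement*, arXiv:2610.17163.
10. F. A. Mele et al., *Learning quantum states of continuous-variable systems*, arXiv:2405.01431.
11. A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).
12. A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).
13. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).
14. D. Gottesman, A. Kitaev and J. Preskill, Phys. Rev. A **64**, 012310 (2001).
15. M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. (2015).
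16. L. J. Landau, *Bessel functions: monotonicity and bounds*, J. London Math. Soc. **61**, 197 (2000).

# Supplemental information

## Supplemental Note I: Preliminary

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-3,3)$, and $|\chi'|\le1$. For a diffeomorphism $\Phi$ of position space, define the unitary $T_\Phi$ by
$$(T_\Phi\psi)(\Phi(x))=|\det\Phi'(x)|^{-1/2}\psi(x).$$
It satisfies $T_\Phi^\dagger f(q)T_\Phi=f(\Phi(q))$.

**Lemma S1 (Energy bounds).** The following unitaries and their inverses satisfy (1).

(i) Tensor products of single-mode gates $e^{if(q)}$, $e^{if(p)}$ or $T_g$, where $f',f'',g'',g'''$ are uniformly bounded, $g(0)=0$, and $1/2\le g'\le3/2$.

(ii) Passive unitaries, and any fixed two-mode Gaussian gate.

(iii) A single-mode unitary that is a sum of three terms $f(q)e^{-i\ell p}$, with $f,f',f''$ uniformly bounded and $\ell^2=O(m)$.

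*Proof.* For $h=(q^2+p^2)/2$, the norm $\|h\psi\|$ is equivalent to $\sum_{i+j\le2}\|q^ip^j\psi\|$. The chain rule then gives $W^\dagger h^2W\le C^2h^2$ for each gate $W$ in (i). Operator monotonicity of the square root gives $W^\dagger hW\le Ch$. Applying these bounds termwise to $H^2=\sum_{i,j}h_ih_j$ proves (i).

Passive unitaries commute with $H$. For the remaining gates, let $h$ be the energy of the one or two modes involved. The same norm equivalence gives $\|hW\psi\|\le C\|(h+m)\psi\|$. The claim follows because $W$ commutes with $H-h$ and $H\ge m/2$. The inverses are treated in the same way. ∎

**Lemma S2 (Hybrid argument [7]).** Suppose an $M$-query protocol learns a class containing $U_0$ and a random unitary $U_s$, where always $\|\mathcal U_s-\mathcal U_0\|_\diamond^{mE}>2\epsilon$. Let $\mathsf O_s,\mathsf O_0$ be the corresponding query operators. Suppose that, in the purified run with $U_0$, the state $\Psi$ before each query satisfies $\mathbb E_s\|(\mathsf O_s-\mathsf O_0)\Psi\|^2\le4p$. Then $M\ge1/(6\sqrt p)$.

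*Proof.* Replace the queries one at a time, starting from the last. The final vectors satisfy $\mathbb E_s\|\Psi_s-\Psi_0\|\le2M\sqrt p$. The output is within $\epsilon$ of $\mathcal U_0$ with probability at least $2/3$ under $U_0$, and at most $1/3$ under $U_s$. Hence $\|\Psi_s-\Psi_0\|\ge1/3$. ∎

## Supplemental Note II: Two non-Gaussian layers

We use the expansion $e^{ia\sin x}=\sum_n\mathsf J_n(a)e^{inx}$. The Bessel functions obey
$$|\mathsf J_n(a)|\le\min\big\{1,\ |a|^{-1/3},\ (|a|/2)^{|n|}/|n|!\big\}, \tag{S1}$$
where the middle bound is from Ref. [16].

### A. Proof of Proposition 4

Let $g$ be a standard Gaussian vector in $L$, with components $g_j\in\mathbb R^2$. The numbers $\mathbb E|g_j|^2$ are at most $2$ and sum to at least $k/2$. At least $k/8$ of them are therefore at least $1/4$.

For such $j$, one coordinate of $g_j$ has variance at least $1/8$, so $\Pr[|g_j|<1/20]<1/8$. Markov's inequality gives $\Pr[|g_j|>3]\le2/9$. Thus $|g_j|\in[1/20,3]$ with probability at least $1/2$.

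Take a $40$-Lipschitz function $f$ with values in $[0,1]$, equal to $1$ on $[1/20,3]$ and to $0$ outside $[1/40,4]$. Then $\sum_jf(|g_j|)$ has mean at least $k/16$ and Lipschitz constant at most $40\sqrt k$. Gaussian concentration gives a universal $c_1\in(0,1/100)$ with
$$\Pr\big[\#\{j:1/40\le|g_j|\le4\}<k/32\big]\le e^{-c_1k}. \tag{S2}$$
Set $s=\sqrt{c_1}/2$.

Now consider one mode, with $\Lambda=\Lambda(a,\theta)$ and $\xi=(\xi_q,\xi_p)$. Conjugation by $e^{i\xi\cdot R}$ shifts the quadratures, and all functions of $e^{i\omega q}$ and $e^{i\omega p}$ commute. Hence
$$e^{-i\xi\cdot R}\Lambda^\dagger e^{i\xi\cdot R}\Lambda=e^{ia_1\sin(\omega q+\theta_1)}e^{ia_2\sin(\omega p+\theta_2)},$$
where $|a_1|=2a|\sin(\omega\xi_p/2)|$ and $|a_2|=2a|\sin(\omega\xi_q/2)|$. For $|\xi|\le1$, the larger of these is at least $a|\xi|$. Expanding both exponentials and using (S1),
$$|\langle\alpha|\Lambda^\dagger e^{i\xi\cdot R}\Lambda|\alpha\rangle|\le\sum_{n\in\mathbb Z^2}|\mathsf J_{n_1}(a_1)\mathsf J_{n_2}(a_2)|\,e^{-|\xi+\omega n|^2/4}\le C(a|\xi|)^{-1/3}.$$
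This bound is uniform in $\alpha$ and $\theta$. Choose $A$ so that it is at most $1/2$ whenever $a\ge A$ and $s/40\le|\xi|\le4s$.

Using (S2), we conclude that
$$\begin{aligned}\Pr[\,|Y-z|^2\le4k\,]&\le e^{2s^2k}\,\mathbb E\,e^{-s^2|Y-z|^2/2}=e^{2s^2k}\,\mathbb E_g\mathbb E_Y\,e^{isg\cdot(Y-z)}\\&\le e^{c_1k/2}\big(e^{-c_1k}+2^{-k/32}\big)\le2e^{-c_1k/2}.\end{aligned}$$
Take $c_0=c_1/2$. ∎

### B. The circuits

Let $k=m-1$. Mode $0$ is the control, and modes $1,\dots,k$ are the data modes. With $A$ and $c_0$ from Proposition 4, put
$$w=\min\Big\{\frac1{10},\frac{c_0}{24A\omega}\Big\},\qquad\ell=\frac{\pi\sqrt k}{\omega},\qquad\varphi(x)=\frac\pi4\,\chi\Big(\frac{3x}{w\sqrt k}\Big).$$

The gate $F_\pm$ acts on the control wavefunction $f$ as follows. For each $|x|\le w\sqrt k$, it multiplies the pair $(f(x),f(x+\ell))$ by
$$\begin{pmatrix}\cos\varphi(x)&\pm i\sin\varphi(x)\\ \pm i\sin\varphi(x)&\cos\varphi(x)\end{pmatrix}.$$
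It leaves all other values unchanged. Thus $F_-=F_+^\dagger$, and $F_\pm=F_{\rm c}\pm iF_{\rm s}$ with the contractions
$$F_{\rm c}=\cos\big(\varphi(q)+\varphi(q-\ell)\big),\qquad F_{\rm s}=e^{-i\ell p}\sin\varphi(q)+\sin\varphi(q)\,e^{i\ell p}.$$

Define a grating and a Gaussian coupling by
$$V=e^{iA\cos\omega q}e^{iA\cos\omega p},\qquad\Sigma=\exp\Big[\frac{iq_0}{\sqrt k}\sum_{j=1}^k(q_j-p_j)\Big].$$
The circuits are
$$U_\pm=\Sigma^\dagger\,\big(I\otimes(V^\dagger)^{\otimes k}\big)\,\Sigma\,\big(F_\pm\otimes V^{\otimes k}\big).$$
They have depth two. In a passive frame, $\Sigma$ is a fixed two-mode gate. Lemma S1 therefore shows that they are energy-limited.

At control position $x$, the coupling $\Sigma$ shifts every data quadrature by $x/\sqrt k$. The identity $\cos u-\cos(u+2\theta)=2\sin\theta\sin(u+\theta)$ gives
$$U_\pm=\mathbf\Lambda F_\pm,\qquad\mathbf\Lambda=\int dx\,|x\rangle\langle x|\otimes\Lambda(2A\sin\theta_x,\theta_x)^{\otimes k},\qquad\theta_x=\frac{\omega x}{2\sqrt k}.$$

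The windows $I_0=[-3w\sqrt k,3w\sqrt k]$ and $I_1=\ell+I_0$ are disjoint. The strength $a=2A\sin\theta_x$ satisfies
$$|a|\le3A\omega w\le c_0/8\ \text{ on }I_0,\qquad a\ge A\ \text{ on }I_1. \tag{S3}$$

### C. Every Gaussian measurement separates the branches

Fix a pure seed $|\sigma\rangle$ with covariance $\Gamma$. The map $u\mapsto\hat u(y)=(2\pi)^{-m/2}\langle\sigma|D(y)^\dagger|u\rangle$ is an isometry into $L^2(\mathbb R^{2m})$. Define the overlap
$$\mathcal B(u,v)=\int|\hat u||\hat v|\,dy.$$
It is subadditive in each argument and at most $\|u\|\|v\|$. For every event $Z$, Cauchy–Schwarz gives
$$\mathcal B(u,v)\le\|\hat u\,1_{Z^c}\|\,\|v\|+\|u\|\,\|\hat v\,1_Z\|. \tag{S4}$$

**Lemma S3.** Let $f_0,f_1$ have norm at most one and be supported in $I_0,I_1$, respectively. Let $|\alpha\rangle$ be any coherent state of the data modes, and put $u_i=\mathbf\Lambda(f_i\otimes|\alpha\rangle)$. Then $\mathcal B(u_0,u_1)\le3e^{-c_0k/4}$.

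*Proof.* The eigenvalues of $\Gamma$ come in reciprocal pairs. Hence $\xi^{\mathsf T}\Gamma\xi\le|\xi|^2$ on a subspace of dimension $m$. Inside it, choose a subspace $L$ of dimension $k-1$ on which both control coordinates vanish. Let $Y$ be the orthogonal projection of the outcome onto $L$. By (2), its law depends only on the reduced state of the data modes.

For $u_1$, this reduced state is a subnormalized mixture of the kind in Proposition 4, by (S3). Every event $\{|Y-z|^2\le4k\}$ therefore has mass at most $2e^{-c_0k}$ under $|\hat u_1|^2$.

For $u_0$, expand all $2k$ grating factors in Bessel series. This gives
$$u_0=\sum_{n\in\mathbb Z^{2k}}f^{(n)}\otimes|\alpha^{(n)}\rangle,$$
where the $|\alpha^{(n)}\rangle$ are coherent states independent of $x$. With $a_0=c_0/8$, bounds (S1) and (S3) yield
$$\sum_n\|f^{(n)}\|\le(2e^{a_0/2}-1)^{2k}\le e^{2a_0k}=e^{c_0k/4}.$$

When the data modes are in $|\alpha^{(n)}\rangle$, the vector $Y$ is Gaussian with some mean $z_n$ and with variance at most one in every direction. The event $Z_n=\{|Y-z_n|^2\le4k\}$ then fails with probability at most $e^{-k/2}$. Applying (S4) with $Z_n$,
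$$\mathcal B\big(f^{(n)}\otimes|\alpha^{(n)}\rangle,u_1\big)\le\|f^{(n)}\|\big(e^{-k/4}+\sqrt2\,e^{-c_0k/2}\big)\le3\|f^{(n)}\|e^{-c_0k/2}.$$
Summing over $n$ proves the lemma. ∎

### D. Proof of Theorem 1

A coherent state has position probability at most $e^{-s^2}$ at distance more than $s$ from its mean. The vacuum is therefore within $e^{-w^2k/18}$ of its restriction to $|x|\le w\sqrt k/3$. The gate $F_+^2$ sends this restriction to $i$ times a disjoint translate. Since $U_-^\dagger U_+=F_+^2$, the overlap in statement 1 is at most $2e^{-w^2k/18}$.

For statement 2, write the probe as $f\otimes|\alpha\rangle$, where $f$ is coherent with mean position $x_0$. The outputs are $u\pm iv$, with
$$u=\mathbf\Lambda(F_{\rm c}f\otimes|\alpha\rangle),\qquad v=\mathbf\Lambda(F_{\rm s}f\otimes|\alpha\rangle).$$
Their outcome distributions have total variation distance
$$\tfrac12\int\big||\hat u+i\hat v|^2-|\hat u-i\hat v|^2\big|\,dy\le2\mathcal B(u,v).$$

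Replace $f$ by its restriction $f'$ to $|x-x_0|\le w\sqrt k$. This changes $\mathcal B(u,v)$ by at most $2e^{-w^2k/2}$. There are two cases.

- The interval misses both $[-w\sqrt k,w\sqrt k]$ and its translate by $\ell$. Then $F_{\rm s}f'=0$.
- Otherwise, the interval lies in $I_0$ or in $I_1$. Then $F_{\rm c}f'$ is supported in that window and $F_{\rm s}f'$ in the other, so Lemma S3 applies.

The total variation distance is thus at most $6e^{-c_0k/4}+4e^{-w^2k/2}$, uniformly in the probe and the seed. This proves statement 2.

Couple the two runs of an adaptive protocol round by round. Their transcripts differ with probability at most $Me^{-cm}$. By statement 1, the channels are more than $2\epsilon$ apart for large $m$, so a learner must distinguish them with bias $1/3$. Hence $M\ge e^{cm}/3$. ∎

## Supplemental Note III: Probe brightness

### A. Proof of Theorem 2(a)

A coherent state with $\|\alpha\|^2\le mb$ has $\langle e^{\hat n/b}\rangle=\exp[\|\alpha\|^2(e^{1/b}-1)]\le e^{2m}$, so it is admissible.

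Let $J=\lfloor2N/\epsilon^2\rfloor$. For a unit vector $v\in\mathbb C^m$, let $P_v$ project onto the states with at least $J$ photons in mode $v$. Put $U_v=I-2P_v$ and $U_0=I$. Each is a number-conserving single-mode gate conjugated by a passive unitary.

The input $\sqrt{1-\epsilon^2/2}\,|0\rangle+\sqrt{\epsilon^2/2}\,|J\rangle_v$ has mean photon number at most $N$. Its images under $U_v$ and $U_0$ have overlap $1-\epsilon^2$. Therefore
$$\|\mathcal U_v-\mathcal U_0\|_\diamond^{mE}\ge2\epsilon\sqrt{2-\epsilon^2}>2\epsilon.$$

Choose $v$ uniformly at random. The operator $\mathbb E_vP_v$ commutes with all passive unitaries, which act irreducibly on each $n$-photon sector. It is therefore a scalar on that sector. The scalar vanishes for $n<J$. For $n\ge J$, taking the trace shows that it equals
$$\binom{n-J+m-1}{m-1}\Big/\binom{n+m-1}{m-1}=\prod_{i=1}^{m-1}\Big(1-\frac J{n+i}\Big).$$
For $n\le3mb$, this is at most $e^{-J/(8b)}$. By Markov's inequality, an admissible state has $n>3mb$ with probability at most $e^{-m}$.

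We have $U_v^\dagger=U_v$ and $U_v^{\mathsf T}=\overline{U_v}=U_{\bar v}$. Lemma S2 thus applies to every query type with $p=e^{-J/(8b)}+e^{-m}$. Since $J\ge N/\epsilon^2$ and $6\sqrt2<9$, the bound follows. ∎

### B. Proof of Proposition 5

Both $\mu_\beta$ and $\Pi_J$ are invariant under passive unitaries. We may therefore assume that $V$ is a unitary on a set $X$ of $x$ modes followed by a Gaussian unitary. For $j\notin X$,
$$Va_jV^\dagger=a_j+\Delta_j,\qquad\Delta_j=z_j+u_j\cdot a+u_j'\cdot a^\dagger,$$
with $z_j\in\mathbb C$ and $u_j,u_j'\in\mathbb C^m$. Let $\tau=\mathbb E_{\mu_\beta}|\alpha\rangle\langle\alpha|$ be the thermal state. Let $\Omega$ be its two-mode squeezed purification, with partner modes $\tilde a_j$.

*Step 1: a common phase.* Put $f(\alpha)=\langle\alpha|V|\alpha\rangle$, so that $\partial f/\partial\bar\alpha_j=\langle\alpha|(a_j-\alpha_j)V|\alpha\rangle$. The vectors $|\alpha\rangle$ and $(a_j-\alpha_j)^\dagger|\alpha\rangle$ are orthonormal. Bessel's inequality gives
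$$\sum_j|\partial f/\partial\bar\alpha_j|^2\le1-|f|^2.$$
The same holds for the derivatives in $\alpha_j$.

The Poincaré inequality now gives $\mathbb E|f|^2-|\mathbb Ef|^2\le2\beta\eta$. Multiply $V$ by a phase so that $\mathbb Ef=\operatorname{Tr}(\tau V)\ge0$. Then
$$\|(V-1)\Omega\|^2=\|(V^\dagger-1)\Omega\|^2=2-2\operatorname{Tr}(\tau V)\le\theta^2:=2(1+2\beta)\eta. \tag{S5}$$
We may assume $\theta\le1/2$, since otherwise the proposition is trivial.

*Step 2: the modes outside $X$.* The mode operator $A_j=\sqrt{1+\beta}\,a_j-\sqrt\beta\,\tilde a_j^\dagger$ annihilates $\Omega$. Hence
$$A_j'=VA_jV^\dagger=A_j+\sqrt{1+\beta}\,\Delta_j$$
annihilates $V\Omega$. By (S5), the mode $A_j'$ has vacuum probability $p_0\ge1-\theta^2$ in $\Omega$.

Its reduced state is Gaussian. If it has covariance $\sigma$ and mean $d$, then
$$p_0=\frac{2\,e^{-d^{\mathsf T}(\sigma+I)^{-1}d}}{\sqrt{\det(\sigma+I)}}.$$
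Put $\nu=(\operatorname{tr}\sigma-2)/4$. Since $\det\sigma\ge1$, we have $\det(\sigma+I)\ge4+4\nu$. It follows that $\nu\le p_0^{-2}-1$ and $|d|^2\le(3+4\nu)\log(1/p_0)$. The mean photon number $\nu+|d|^2/2$ is therefore at most $C\theta^2$.

That photon number also equals
$$\|A_j'\Omega\|^2=(1+\beta)\big(|z_j|^2+\beta|u_j|^2+(1+\beta)|u_j'|^2\big).$$
Consequently,
$$|z_j|,\ |u_j|,\ |u_j'|\le C\theta\sqrt\gamma. \tag{S6}$$

*Step 3: swapping in thermal modes.* Let $\psi$ be a unit vector with at most $J$ photons. Adjoin purified thermal modes $e_j$ of mean photon number $\beta$, one for each $j\notin X$, and call the joint state $\Psi$. Put
$$Z=\frac\pi2\sum_{j\notin X}(a_j^\dagger e_j-a_je_j^\dagger).$$
The unitary $e^Z$ swaps $a_j$ with $e_j$, up to signs. The system marginal of $e^Z\Psi$ is thermal outside $X$, tensored with a state of at most $J$ photons on $X$. It is thus bounded above by $(1+\beta)^x\gamma^J\tau$. By (S5),
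$$\|(V^\dagger-1)e^Z\Psi\|\le\theta(1+\beta)^{x/2}\gamma^{J/2}.$$

Next, $VZV^\dagger-Z=\frac\pi2\sum_j(\Delta_j^\dagger e_j-\Delta_je_j^\dagger)$. The total photon number $\hat n_{\rm tot}$ of the $a$ and $e$ modes is conserved by $e^{sZ}$. Duhamel's formula and (S6) give
$$\|(Ve^ZV^\dagger-e^Z)\Psi\|\le C\theta\sqrt\gamma\,m\,\|(\hat n_{\rm tot}+1)\Psi\|\le C'\theta\sqrt\gamma\,m(J+m\beta+1).$$
The formula applies because both generators are quadratic and $\Psi$ has all photon-number moments.

Finally,
$$\|(V-1)\psi\|=\|e^Z(V^\dagger-1)\Psi\|\le\|(Ve^ZV^\dagger-e^Z)\Psi\|+\|(V^\dagger-1)e^Z\Psi\|.$$
The two preceding estimates complete the proof. ∎

### C. Learning the outputs and covering the class

From here to the end of this Note, constants may depend on $r,E,\epsilon$. Write $D_{\rm tr}$ for half the trace norm of the difference of two states.

Suppose $\psi=G(\phi\otimes|0\rangle)$, where $\phi$ is an $r$-mode state and $\langle H\rangle_\psi\le K$. By moving an $r$-mode Gaussian unitary between $G$ and $\phi$, put $\phi$ in centered Williamson form. Its covariance is then at least $I$. The symplectic matrix $S$ and displacement $d$ of $G$ satisfy $SS^{\mathsf T}\le\operatorname{Cov}(\psi)$ and $d=\langle R\rangle_\psi$. Hence
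$$\|S\|^2=\|S^{-1}\|^2\le4K,\qquad|d|^2\le2K. \tag{S7}$$
For such a $G$, the inverse $G^\dagger$ maps states of energy at most $K$ to states of energy at most $16K^2$.

The next lemma follows the scheme of Ref. [10]. We include a proof that uses only Gaussian measurements.

**Lemma S4.** A state $\psi$ of this form with $\|H\psi\|\le K$ can be learned to trace distance $\delta$, with failure probability $p$, from $(mK/\delta)^C\log(2/p)$ copies. Each copy undergoes one Gaussian measurement.

*Proof.* Estimate the first and second moments by heterodyne detection and median-of-means. This takes polynomially many copies for any inverse-polynomial accuracy, because the fourth moments are $O(K^2)$. Choose any $\psi'=G'(\phi'\otimes|0\rangle)$ of the same kind that fits the estimates, with $G'$ obeying (S7).

After applying $G'^\dagger$, the mean photon number in the last $m-r$ modes is an affine function of these moments with polynomially bounded coefficients. It vanishes for $\psi'$, so we can make it at most $\delta^2$ for $\psi$. Thus $G'^\dagger\psi$ is within trace distance $\delta$ of some pure state $\phi''\otimes|0\rangle$.

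Let $\rho$ be the marginal of $G'^\dagger\psi$ on the first $r$ modes, and let $\Xi(\xi)=\operatorname{Tr}(\rho\,e^{i\xi\cdot R})$. Since $\rho$ has energy at most $16K^2$, the function $\Xi$ is $CK$-Lipschitz. By Plancherel's identity,
$$\int|\xi|^2|\Xi|^2\,d\xi=(2\pi)^r\sum_i\|[R_i,\rho]\|_2^2\le CK^2.$$
Each value $\Xi(\xi)$ is the mean of a phase computed from a homodyne measurement of $\xi\cdot R$. Estimate $\Xi$ to inverse-polynomial accuracy on a grid of inverse-polynomial spacing in the ball of radius $CK/\delta$.

Choose a state $\rho'$ of energy at most $16K^2$ that fits these values. The Lipschitz and tail bounds hold for both states and give $\|\rho-\rho'\|_2\le C\delta$. The top eigenvector $\hat\phi$ of $\rho'$ is then $C\delta$-close to $\phi''$. Return $G'(\hat\phi\otimes|0\rangle)$ and rescale $\delta$. ∎

**Lemma S5.** The class in Theorem 2(b) contains a finite set $\mathcal N$ with $\log|\mathcal N|\le(mK/\delta)^C$ that is a $\delta$-net for the distance $\sup_{\|\alpha\|^2\le mb}D_{\rm tr}(U|\alpha\rangle,U'|\alpha\rangle)$.

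*Proof.* Write $U=G(W\otimes I)O$. Applying the normalization above to $U|0\rangle$, we may assume (S7). We discretize the three factors.

Changing the mode matrix of $O$ by $\delta/m$ in operator norm moves each probe by at most $\delta$.

On the ball $|z|^2\le mb$ in $\mathbb C^r$, the map $z\mapsto W|z\rangle$ is $1$-Lipschitz in trace distance. Its values have energy at most $16K^2$, so they lie within $\delta$ of a Fock subspace of dimension $(CK/\delta)^{2r}$. Recording approximate values on a grid of $(Cm/\delta)^{2r}$ points takes $(mK/\delta)^C$ bits.

Two Gaussian unitaries obeying (S7), with parameters within a sufficiently small $\delta'$, differ by exponentials of a linear and a quadratic Hamiltonian with coefficients at most $(mK)^C\delta'$. Truncate a state of energy at most $16K^2$ at $n$ photons. Up to a phase, the two images then differ by at most $(mK)^Cn\delta'+CK/\sqrt n$. So $\delta'=(\delta/mK)^C$ suffices for the $O(m^2)$ parameters of $G$.

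Two members of the class with the same discretized data are $C\delta$-close. Keep one member for each set of data that occurs, and rescale $\delta$. ∎

### D. Proof of Theorem 2(b)

Put $J=\lceil64N/\epsilon^2\rceil=O(m)$ and $\beta=b/\lambda$, with a constant $\lambda\ge6$ chosen below. Let $U,U'\in\mathcal D_r$ and $V=U'^\dagger U\in\mathcal D_{3r}$. Truncating an admissible input at $J$ photons gives, for every phase $\phi$,
$$\|\mathcal U-\mathcal U'\|_\diamond^{mE}\le2\|(V-e^{i\phi})\Pi_J\|+4\sqrt{N/J}.$$
By Proposition 5, the left side is at most $\epsilon$ as soon as
$$\mathbb E_{\mu_\beta}D_{\rm tr}(U|\alpha\rangle,U'|\alpha\rangle)^2\le\eta_0:=m^{-C}(1+\lambda/b)^{-J}, \tag{S8}$$
where this $C$ does not depend on $\lambda$.

A Chernoff bound gives $\mu_\beta(\|\alpha\|^2>mb)\le(\lambda e^{1-\lambda})^m\le e^{-\lambda m/2}$. Since $\eta_0\ge m^{-C}(1+\lambda)^{-J}$, a large constant $\lambda$ makes this probability at most $\eta_0/2$. For this choice, $\eta_0\ge m^{-C}e^{-Cm/b}$.

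Let $\mu'$ be $\mu_\beta$ conditioned on $\|\alpha\|^2\le mb$, and set $\delta=\eta_0/8$. The protocol has three steps.

1. Draw $n=\lceil\delta^{-2}\log(20|\mathcal N|)\rceil$ amplitudes from $\mu'$, where $\mathcal N$ is the net of Lemma S5.
2. Learn each output to accuracy $\delta$ by Lemma S4, with failure probability $1/(10n)$.
3. Return the $U'\in\mathcal N$ whose outputs have the smallest mean trace distance to the estimates.

Suppose step 2 succeeds. Some net element has mean distance at most $2\delta$ to the estimates. The outputs of $U'$ therefore have empirical mean distance at most $3\delta$ to those of $U$.

By Hoeffding's inequality and a union bound over $\mathcal N$, except with probability $1/10$ we have
$$\mathbb E_{\mu'}D_{\rm tr}(U|\alpha\rangle,U'|\alpha\rangle)\le4\delta=\eta_0/2.$$
Together with the tail bound, this implies (S8). The success probability is at least $4/5$. The number of queries is $(mK/\delta)^C\le(mK)^{C'}e^{C'm/b}$. ∎

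## Supplemental Note IV: Unrestricted protocols

### A. The circuits

We use $2k$ modes, with positions $X=(x_1,\dots,x_k,x_1',\dots,x_k')$, and leave the others idle. Put
$$z=\frac1k\sum_j(x_j-x_j').$$
Then $y=z\sqrt{k/2}$ is the position of a single mode behind a fixed real interferometer. Fix an integer $Q\ge4$ and a string $s\in\{1,\dots,Q\}^k$. We need three operations.

- The layer $V_s$ applies to each $x_j$ the point transformation $x_j\mapsto x_j+100\,\chi\big((x_j-1200s_j)/200\big)$. It increases $z$ by
$$a_s(X)=\frac{100}k\sum_j\chi\Big(\frac{x_j-1200s_j}{200}\Big).$$
- The gate $F=e^{if(z)}$ uses a fixed smooth $f$ that equals $0$ on $(-\infty,138]$ and $\pi$ on $[140,\infty)$.
- The gate $B=T_\Phi$ uses the map $\Phi$ that adds $u=3\chi((z-36)/12)$ to every $x_j$ and subtracts it from every $x_j'$. Thus $\Phi$ sends $z$ to $z+2u$. It preserves the slab $0<z<72$ and is the identity outside it.

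Both $F$ and $B$ are single-mode gates on $y$. All these gates satisfy Lemma S1(i), uniformly in $k$, $Q$ and $s$. Define
$$U_s=V_s^\dagger F^\dagger V_s\;B\;V_s^\dagger FV_s,\qquad U_0=B.$$
The circuit $U_s$ is energy-limited, has depth seven and $4k+3$ gates, and has only passive Gaussian layers.

The operator $V_s^\dagger FV_s$ multiplies by $e^{ih_s}$, where $h_s=f(z+a_s)$. Hence
$$U_s=B\,e^{i\Theta_s},\qquad\Theta_s=h_s-h_s\circ\Phi. \tag{S9}$$

### B. Proof of Theorem 3

*A fixed position rarely detects $s$.* Suppose $\Theta_s(X)\ne0$. Then $\Phi(X)\ne X$, so both points lie in the slab $0<z<72$. At one of them $h_s\ne0$, which forces $a_s>66$. At that point, more than $k/2$ coordinates satisfy $|x_j-1200s_j|<600$.

The points $X$ and $\Phi(X)$ do not depend on $s$, and each coordinate meets this condition for at most one value of $s_j$. For uniformly random $s$ and every $X$, we obtain
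$$\Pr_s[\Theta_s(X)\ne0]\le p:=2\cdot2^kQ^{-k/2}.$$
Integrating over positions gives $\mathbb E_s\|(e^{\pm i\Theta_s}-1)\Psi\|^2\le4p$ for every fixed unit vector $\Psi$, whatever its energy or ancillas.

The Fock wavefunctions are real, and $B$ is real in the position representation. By (S9), each of $U_s$, $U_s^\dagger$, $U_s^{\mathsf T}$ and $\overline{U_s}$ is obtained from the corresponding query to $B$ by multiplying by $e^{\pm i\Theta_s}$ on one side. The query bound in Lemma S2 therefore holds with this $p$, including for controlled queries.

*A low-energy input detects $s$.* Let $\psi_0$ be a product of $2k$ copies of a fixed smooth normalized function supported in $[-1,1]$. Let $\psi_1$ be its translate centered at $x_j=1200s_j$ and $x_j'=1200s_j-36$.

On the support of $\psi_0$, we have $a_s=0$ and $z\le8$ at both $X$ and $\Phi(X)$. So $\Theta_s=0$ there.

On the support of $\psi_1$, we have $34\le z\le38$ and $u=3$. Moreover, $a_s=100$ at both $X$ and $\Phi(X)$. So
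$$\Theta_s=f(z+100)-f(z+106)=-\pi.$$

It follows that $U_s$ and $U_0$ send $(\psi_0+\psi_1)/\sqrt2$ to orthogonal states. With the idle modes in the vacuum, this input has mean photon number at most $C_1kQ^2$ for a universal $C_1$.

Choose $Q=\lfloor\sqrt{N/(C_1k)}\rfloor$, which is at least $4$ when $k\le cN$ and $c$ is small. The input is then admissible, so $\|\mathcal U_s-\mathcal U_0\|_\diamond^{mE}=2$ for every $s$. Lemma S2 gives
$$M\ge\frac1{6\sqrt2}\Big(\frac Q4\Big)^{k/4}\ge\Big(\frac{cN}k\Big)^{k/8}$$
for a sufficiently small universal $c$. ∎
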